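# The Exact Horizon Exponent of Dynamic Robust Distortion Risk Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A time-consistent agent nests one risk measure per period, so her objective is much harder to estimate than an expected cost. We determine how much harder for the robust distortion risk measures of Coache and Jaimungal, given only a simulator on an arbitrary state space. For bounded risk-averse distortions, the cost at every fixed accuracy is polynomial in the horizon $T$ if and only if the total variance of the distortion weights stays bounded. In that regime we find the optimal exponent of $T$ at small accuracy $\varepsilon$, including its leading constant. It is asymptotic to $\beta\log(1/\varepsilon)/\log\log(1/\varepsilon)$ for distortions of index $\beta\in[1,2]$, and we give a formula that needs no index. Dynamic CVaR has $\beta=1$. A moment-constrained Wasserstein ball of radius of order at least $T^{-1/2}$ forces $\beta=2$, whatever the distortion. The algorithm attaining these bounds also yields deterministic policies when the state is exogenous.

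## 1 Introduction

Reinforcement learning (RL) relies on the fact that expectations are cheap to simulate. The expected cost of a policy over $T$ periods can be estimated to accuracy $\varepsilon$ from $O(T/\varepsilon^2)$ transitions, however large the state space. A time-consistent risk-aware agent instead evaluates a composition of $T$ conditional risk measures (Ruszczyński, 2010), which is not an average over trajectories.

Coache and Jaimungal (2024) take each conditional risk measure to be the worst distortion risk over a Wasserstein ball around the cost-to-go, with or without constraints on two moments. They train neural critics and prove that accurate networks exist. They leave open how to reach the true dynamic risk with a guarantee. We answer the quantitative form of that question: how many simulated transitions does such a guarantee require?

Existing guarantees in risk-aware RL rely on a finite state space (Deng et al., 2025; Mortensen and Talebi, 2026) or on a good approximation class (Yu et al., 2018; Ruszczyński and Zhang, 2026). Three lines of work avoid both and are closest to ours. First, multilevel estimators of nested expectations (Syed and Wang, 2023; Şen et al., 2026) are nearly optimal in $\varepsilon$ at fixed depth, but their bounds are exponential in the depth. Second, Chen and Goldberg (2018) solve optimal stopping with $e^{O(1/\varepsilon^2)}T^{O(1/\varepsilon)}$ simulations by truncating the nesting. Third, Picard schemes for backward equations (Bender and Denk, 2007) have multilevel versions that avoid the curse of dimensionality for certain semilinear heat equations (Hutzenthaler et al., 2022). Those versions use Gaussian gradient formulae, which a general simulator does not provide. To our knowledge, no published result determines the dependence on the horizon for nested distortion risk.

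We prove (i) a necessary and sufficient condition for polynomial complexity in $T$; (ii) matching upper and lower bounds on the exponent, for all risk-averse distortions in the nondegenerate regime; (iii) a transition of this exponent at Wasserstein radius $T^{-1/2}$; and (iv) a guarantee for control with exogenous states. The lower bounds apply to every algorithm, including neural critics. They rule out any bound of the form $F(\varepsilon)T^C$.

Several tools are borrowed. We use multilevel sampling (Giles, 2008), frozen random seeds (Ng and Jordan, 2000), moment matching for Gaussian mixtures (Lepski et al., 1999), and a coupling of Maurer et al. (2007). We compose that coupling in the manner of Gavinsky et al. (2019).

Section 2 introduces the risk measures and Section 3 states the results. Section 4 gives the algorithm and Section 5 the lower bounds. Section 6 discusses limitations. Longer proofs are in the appendices.

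## 2 Risk Assessment

### 2.1 Robust Distortion Risk

Write $q_Z$ for the quantile function of a bounded cost $Z$, and $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ for the inner product and norm of $L^2[0,1]$. A *weight* is a piecewise constant $\gamma\ge0$ on $[0,1]$ with integral one. Set
$$\rho(Z)=\langle\gamma,q_Z\rangle,\qquad \psi=\gamma-1,\qquad \sigma=\|\psi\|.$$
For a radius $r\ge0$, the two criteria of Coache and Jaimungal (2024) are
$$\varrho^W(Z)=\sup\{\rho(Z'):\|q_{Z'}-q_Z\|\le r\}-\text{const},$$
$$\varrho^M(Z)=\sup\{\rho(Z'):\|q_{Z'}-q_Z\|\le r,\ \mathbb EZ'=\mathbb EZ,\ \operatorname{sd}Z'=\operatorname{sd}Z\}.$$
The constant is chosen so that $\varrho^W(0)=0$. It shifts the dynamic risk by a known amount.

### 2.2 Regularity

For a one-step measure $\varrho$, write $D(Z)=\varrho(Z)-\mathbb EZ$.

**Definition 2.1.** A law-invariant $\varrho$ is *$\kappa$-regular* if $\varrho(0)=0$ and $|D(Z)-D(Z')|\le\kappa\operatorname{sd}(Z-Z')$ for all bounded $Z,Z'$.

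Regular measures are cash additive. The next lemma is proved in Appendix B.1.

**Lemma 2.2.** The measure $\varrho^W$ is $\sigma$-regular for every weight. If $\gamma$ is nondecreasing, then $\varrho^W=\rho$, the measure $\varrho^M$ is $4\sigma$-regular, $\rho\le\varrho^M\le\rho+r\sigma$, and
$$\varrho^M(Z)=\mathbb EZ+\sigma\operatorname{sd}Z\quad\text{whenever } r\ge\sqrt2\operatorname{sd}Z.\tag{2.1}$$

For nondecreasing $\gamma$ we also use standard facts about $\rho$. It is monotone and comonotonic additive, and $\rho(Z)\ge\mathbb E[\gamma(U)Z]$ for every uniform $U$. In particular $D\ge0$. If $\phi$ has slopes in $[c,c']\subset[0,\infty)$ on an interval containing the range of $X$, then
$$cD(X)\le D(\phi(X))\le c'D(X).\tag{2.2}$$

**Remark 2.3.** We never use monotonicity of $\varrho^M$. Although asserted in Lemma B.3 of Coache and Jaimungal (2024), it fails when $r,\sigma>0$. If $Z=-1$ with small probability $p$ and $Z=0$ otherwise, then (2.1) gives $\varrho^M(Z)=-p+\sigma\sqrt{p(1-p)}>0$.

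## 3 Problem Setup

Let $(S_t)_{t\le T}$ be a Markov chain on a standard Borel space, started at $s_0$, with kernels $P_t$. Let $\mathcal A$ be a finite set of actions, which affect costs but not transitions. The value function is defined by $V_T=g$ and
$$V_t(s)=\min_{a\in\mathcal A}\varrho\big(c_t(s,a,S')+V_{t+1}(S')\big),\qquad S'\sim P_t(s,\cdot).\tag{3.1}$$
The value $V^\pi$ of a policy uses $a=\pi_t(s)$ in place of the minimum. When $\varrho$ is monotone, $V=\min_\pi V^\pi$.

We assume $|g|,|c_t|\le1$. We also assume that, given $(s,a)$, the running cost has mean in $[-1/T,1/T]$ and variance at most $1/T$, as is usual for trading gains. A *call* at $(t,s)$ returns an independent successor and its costs, or returns $g(s)$ if $t=T$. Calls may be made at any state.

*Evaluation* is the case of one action, no running cost and $0\le g\le1$. It covers any fixed policy in any Markov decision process with total cost in $[0,1]$, since the accumulated cost can be added to the state.

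**Definition 3.1.** $N_T(\varepsilon)$ is the least $N$ such that, on every finite state space, some algorithm making at most $N$ calls estimates $V_0(s_0)$ within $\varepsilon$, with probability at least $2/3$, in every evaluation problem.

The weight $\gamma_T$ and radius $r_T$ may depend on the horizon. The *risk budget* is
$$\Lambda_T=T\|\gamma_T-1\|^2 .$$
For $\mathrm{CVaR}_\alpha$ it equals $T\alpha/(1-\alpha)$. The experiments of Coache and Jaimungal (2024) have budgets $4/3$ and $3$.

**Theorem 3.2 (Threshold).** Let the $\gamma_T$ be nondecreasing and bounded by a common $\bar\gamma$. Take either criterion and any radii. Then $N_T(\varepsilon)$ is polynomially bounded in $T$ for every fixed $\varepsilon$ if and only if $\sup_T\Lambda_T<\infty$. Moreover, there are $c,\Lambda_0>0$, depending only on $\bar\gamma$, such that
$$N_T(1/4)\ge T^{\,c\Lambda_T/\log^2\Lambda_T}\qquad\text{whenever }\Lambda_T\ge\Lambda_0 .$$

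If $\Lambda_T\to0$, the dynamic risk tends uniformly to the expectation, by Lemma A.1. For the regime in between, assume that $\sup_T\Lambda_T<\infty$ and that
$$H(a)=\lim_{T\to\infty}T\int_0^1\min\{\psi_T(u)^2,\ a|\psi_T(u)|\}\,du\quad\text{exists and is positive for all }a>0.\tag{3.2}$$
The limit always exists along a subsequence. Related scalings appear in the continuous-time limits of Madan et al. (2017).

Since $H$ is concave and bounded, $H(a)=na^2$ has a unique positive root $a_n$. These roots decrease and satisfy $c/n\le a_n\le C/\sqrt n$. Define
$$d(\varepsilon)=\min\{n:a_n^{\,n}\le\varepsilon\},\qquad \ell(\varepsilon)=\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)} .$$
Let $e_-(\varepsilon)$ and $e_+(\varepsilon)$ be the lower and upper limits of $\log N_T(\varepsilon)/\log T$ as $T\to\infty$.

**Theorem 3.3 (Exact exponent).** Let the $\gamma_T$ be nondecreasing, with bounded budget and (3.2). As $\varepsilon\downarrow0$:

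(a) For $\varrho^W$ with any radii, and for $\varrho^M$ with $r_T\sqrt T\to0$, we have $e_\pm(\varepsilon)\sim d(\varepsilon)$.

(b) For $\varrho^M$ with $\liminf r_T\sqrt T>0$, we have $e_\pm(\varepsilon)\sim2\ell(\varepsilon)$.

Say that the weights have *index* $\beta$ if $H(a)=a^{2-\beta+o(1)}$ as $a\downarrow0$. Then $a_n=n^{-1/\beta+o(1)}$, so $d\sim\beta\ell$. This gives the following exponents.

| One-step distortion | $H(a)$ near $0$ | Case (a) | Case (b) |
|---|---|---|---|
| $\mathrm{CVaR}_{\Lambda/T}$ | $\Lambda a$ | $\ell$ | $2\ell$ |
| $\gamma_T(u)\propto1-\lceil Tu\rceil^{-1/\beta}$, $1<\beta<2$ | $\asymp a^{2-\beta}$ | $\beta\ell$ | $2\ell$ |
| $(1-T^{-1/2})\mathbb E+T^{-1/2}\mathrm{CVaR}_\alpha$, $\alpha$ fixed | constant | $2\ell$ | $2\ell$ |

Thus, to leading order in the exponent, robustifying dynamic CVaR with moment constraints squares its simulation cost.

The upper bound extends to control. It allows state-dependent measures and, through $\varrho^W$, risk-seeking weights.

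**Theorem 3.4 (Control).** Suppose every one-step measure in (3.1) is $\kappa$-regular, with $T\kappa^2\le\Gamma$. There is $C=C(\Gamma)$ with the following property. Let $\varepsilon\in(0,1)$, let $T\ge n\ge C$ satisfy $(C/\sqrt n)^n\le\varepsilon$, and put
$$B_*=T\big(C\log(2T|\mathcal A|)/\varepsilon\big)^C .$$
Then $B_*^n$ calls estimate $V_0(s_0)$ within $\varepsilon$ with probability at least $2/3$. If the simulator's random seed can be fixed, one can also draw a deterministic policy $\pi$ such that $|V_0^\pi(s_0)-V_0(s_0)|\le\varepsilon$ with probability at least $2/3$. Each of its actions is computed with $B_*^{n+1}$ calls.

## 4 Algorithm

We replace $T$ levels of nesting by $n$ Picard iterations, each costing a factor $T^{1+o(1)}$. We work under the hypothesis of Theorem 3.4. Constants $C$ depend only on $\Gamma>0$.

### 4.1 Picard Iterates

For bounded $f=(f_t)$, define $v_tf(s)=\operatorname{Var}f_{t+1}(S')$ and
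$$G_t^af(s)=\mathbb E\,c_t(s,a,S')+D\big(c_t(s,a,S')+f_{t+1}(S')\big),\qquad G_tf=\min_aG_t^af .$$
Write $(\mathcal Ih)_t(s)=\mathbb E_{t,s}\sum_{u=t}^{T-1}h_u(S_u)$. Then (3.1) says that $V=\Psi V$, where
$$(\Psi f)_t(s)=\mathbb E_{t,s}\,g(S_T)+(\mathcal I\,Gf)_t(s).$$
We measure errors by
$$[f]_t=\sup_{u\ge t,\ s}\Big(f_u(s)^2+\mathbb E_{u,s}\sum_{l=u}^{T-1}v_lf(S_l)\Big)^{1/2}.$$

Suppose $f_u(s)=\mathbb E_{u,s}[g(S_T)+\sum_{l\ge u}h_l(S_l)]$. By orthogonality of martingale increments, the quantity under the root is the second moment of $g(S_T)+\sum_{l\ge u}h_l(S_l)$. Since $T|G_t0|\le1+\sqrt\Gamma$, it follows that $[\Psi0]_0\le2+\sqrt\Gamma$. The inequality $(\sum_l|h_l|)^2\le2\sum_l|h_l|\sum_{l'\ge l}|h_{l'}|$ also gives
$$[\mathcal Ih]_t\le\sqrt2\sup_{u\ge t,\ s}(\mathcal I|h|)_u(s).\tag{4.1}$$

**Lemma 4.1.** Suppose $|D(Z)-D(Z')|\le\kappa_2\operatorname{sd}(Z-Z')+\kappa_1\|Z-Z'\|_\infty$. For $n\le T$, put
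$$L=\lceil T/n\rceil,\qquad b=\kappa_2\sqrt L+\kappa_1L,\qquad \|f\|_n=\max_{i\ge0:\,iL<T}2^i[f]_{iL}.$$
Then $\Psi$ is $3b$-Lipschitz for $\|\cdot\|_n$. If $T\ge n_0:=\lceil72\Gamma\rceil$, then $\Psi$ is a $\frac12$-contraction for $\|\cdot\|_{n_0}$, and
$$[\Psi^n0-V]_0\le C(6b)^n .$$

*Proof.* Let $h=Gf-Gf'$. From any starting point, Cauchy–Schwarz bounds the expected sum of $|h_l|$ over the block $[jL,(j+1)L)$ by $b[f-f']_{jL}$. Hence (4.1) gives
$$[\Psi f-\Psi f']_{iL}\le\sqrt2\,b\sum_{j\ge i}2^{-j}\|f-f'\|_n\le3b\,2^{-i}\|f-f'\|_n .$$
Taking $(\kappa_2,\kappa_1,n)=(\kappa,0,n_0)$ gives $3b\le\frac12$, and therefore $[V]_0\le2\|\Psi0\|_{n_0}\le C$. Finally, $\|\Psi^n0-V\|_n\le(3b)^n2^n[V]_0$. ∎

### 4.2 Critic

A *sampler* for $f$ is a randomized procedure whose output at $(t,s)$ is bounded and has mean $f_t(s)$. The next lemma estimates a one-step risk to an error of order $1/T$ with only about $T$ noisy samples. It is proved in Appendix B.2.

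**Lemma 4.2.** Suppose $f$ has a sampler bounded by $B\ge1$, and let $\eta\in(0,1)$. With $T(CB\log(2T|\mathcal A|)/\eta)^C$ simulator and sampler calls, one can compute $(\hat G^a)_{a\in\mathcal A}$ satisfying
$$\mathbb E\max_a|\hat G^a-G_t^af(s)|^2\le\eta^2\Theta/T^2,\qquad\Theta=1+Tv_tf(s).$$

Regularity gives $T|G_tf(s)|\le C_0\sqrt\Theta$ with $C_0=1+2\sqrt\Gamma$. Put $R=C_0^2/\eta$. Sampler $0$ returns zero. Sampler $j+1$ returns $g(s)$ at time $T$, and at $t<T$ proceeds as follows.

1. Simulate $S_t=s,\dots,S_T$, and draw $u$ uniformly from $\{t,\dots,T-1\}$.
2. Apply Lemma 4.2 at $(u,S_u)$ with sampler $j$. Let $\hat G$ be $\min_a\hat G^a$ clipped to $[-R/T,R/T]$.
3. Return $g(S_T)+(T-t)\hat G$.

Let $f^j$ be the mean of sampler $j$. We control only these means, so the required precision does not grow with the depth.

**Proposition 4.3.** Let $T\ge n_0$ and $\xi\in(0,1)$, and take $\eta=\xi/C$. For every $n$ we have $[f^n-\Psi^n0]_0\le\xi$. Sampler $n$ is bounded by $C/\xi$ and uses at most $\big(T(C\log(2T|\mathcal A|)/\xi)^C\big)^n$ calls.

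*Proof.* We have $f^{j+1}=\Psi f^j+\mathcal Ih$, where $h=\mathbb E\hat G-Gf^j$. This bias satisfies
$$T|h|\le\eta\sqrt\Theta+(C_0\sqrt\Theta-R)_+\le2\eta\Theta .$$
Thus $\mathcal I|h|\le2\eta(1+[f^j]_0^2)$. In the norm $\|\cdot\|_{n_0}$, (4.1) and Lemma 4.1 give
$$\|f^{j+1}-\Psi^{j+1}0\|\le\tfrac12\|f^j-\Psi^j0\|+C\eta(1+\|f^j\|^2).$$
Since $\|\Psi^j0\|\le C$, induction yields the error bound. Every sampler is bounded by $1+R$, so Lemma 4.2 gives the cost. ∎

Averaging $C/\xi^4$ outputs at $(0,s_0)$ therefore estimates $V_0(s_0)$ within $2\xi+C(6b)^n$, with probability at least $2/3$.

*Proof of the upper bounds.* The choice $(\kappa_2,\kappa_1)=(\kappa,0)$ gives $b\le\sqrt{2\Gamma/n}$. With Lemma 2.2, this proves the estimation claim of Theorem 3.4, sufficiency in Theorem 3.2, and $e_+\le(2+o(1))\ell$ in Theorem 3.3(b).

For $\varrho=\rho$, put $z=q_Z-q_{Z'}-\mathbb E(Z-Z')$. Then $D(Z)-D(Z')=\langle\psi,z\rangle$, with $\|z\|\le\operatorname{sd}(Z-Z')$ and $\|z\|_\infty\le2\|Z-Z'\|_\infty$. So we may take
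$$\kappa_2=\|\psi1_{|\psi|\le a_n}\|,\qquad\kappa_1=2\|\psi1_{|\psi|>a_n}\|_{L^1}.$$
For fixed $n$ and large $T$, (3.2) gives $T\kappa_2^2\le2na_n^2$ and $T\kappa_1\le4na_n$. Hence $b\le10a_n$.

Fix $\iota>0$ and let $n=\lceil(1+\iota)d\rceil$, where $d=d(\varepsilon)$. For small $\varepsilon$,
$$(60a_n)^n\le a_d^{\,d}\,(60^{1+\iota}a_d^{\,\iota})^d=o(\varepsilon).$$
Thus $e_+\le(1+o(1))d$.

Finally, $\rho$ is nonexpansive in the supremum norm. By Lemma 2.2, the dynamic values for $\varrho^M$ and $\rho$ therefore differ by at most
$$Tr_T\sigma=r_T\sqrt{T\Lambda_T}.\tag{4.2}$$
This covers the rest of case (a). ∎

### 4.3 Policy

*Proof of the policy claim in Theorem 3.4.* Let $\pi_t(s)$ minimize the $\hat G^a$ of Lemma 4.2, computed with sampler $n$. Draw the seed of this computation once and reuse it at every state, so that $\pi$ is deterministic. With $f=f^n$, the residual $h=G^\pi V-GV$ satisfies
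$$0\le h_t\le2\max_a|\hat G^a-G_t^af|+2\kappa\sqrt{v_t(f-V)} .$$
Apply Lemma A.1 to $V^\pi-V$, use Cauchy–Schwarz, and average over the seed:
$$\mathbb E|V_0^\pi(s_0)-V_0(s_0)|^2\le e^\Gamma\,T\sum_t\mathbb Eh_t(S_t)^2\le8e^\Gamma\big(\eta^2(1+[f]_0^2)+\Gamma[f-V]_0^2\big).$$
Lemma 4.1 and Proposition 4.3 make the right side at most $\varepsilon^2/3$. Chebyshev's inequality concludes. ∎

## 5 Lower Bounds

We hide one bit in the short-time structure of a chain. The bit changes the risk, but reading it takes almost $T$ observations of the chain's output. That output is in turn the hidden bit of a second chain, and so on.

**Definition 5.1.** A *stage* is a pair of finite Markov chains of equal length, called types $0$ and $1$. Each starts from a fixed state and ends with an output bit $Y$. If the terminal cost is $\Delta Y$ with $\Delta>0$, the *gain* is the value of type $1$ minus that of type $0$, divided by $\Delta$.

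Run a chain on a finite regular tree, with children conditionally independent given their parent. A *reader* adaptively inspects the output bits at some leaves and then stops. Let $R$ be its number of reads and $\mathbb P_b$ the law of its transcript under type $b$. The stage is *$\delta$-opaque* if, for every tree and every reader,
$$\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le\delta\,\mathbb E_bR,\qquad b=0,1 .$$

It suffices to check deterministic readers with $R\ge1$. If $\mathrm{TV}_q$ denotes the distance between transcripts truncated after $q$ reads, then
$$\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le\mathrm{TV}_q+\mathbb E_bR/q .\tag{5.1}$$

We *concatenate* stages by using each output as the type of the next stage. By cash additivity, the successive gains multiply. The next lemma shows that the reading costs multiply too.

**Lemma 5.2.** Concatenate $n$ stages that are $\delta$-opaque, of total length at most $T$, with terminal cost $\Delta Y$ and $\Delta\le1$. If the two initial values differ by more than $2\varepsilon$, then $N_T(\varepsilon)\ge\delta^{-n}/3$.

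*Proof.* For a list $y$ of leaves and answers in one stage, let $p_b(y)$ be the probability of those answers under type $b$. Put $p_*=\min(p_0,p_1)$. For any next leaf, $p_*(y)\ge p_*(y0)+p_*(y1)$.

Answer reads as follows. While the type has not been requested, answer $z$ with probability $p_*(yz)/p_*(y)$, and with the remaining probability request the type $b$. From the request on, answer $z$ with probability proportional to $p_b(yz)-p_*(yz)$. By induction, $y$ occurs without a request with probability $p_*(y)$, and with a request with probability $p_b(y)-p_*(y)$. So the answers have the correct law. For a deterministic reader, the probability of a request is $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le\delta\mathbb E_bR$.

Use this procedure for every copy of the last stage in the tree. Condition on the types of these copies, on the reader's randomness, and on the randomness used by all copies but one. The reader then acts deterministically on the remaining copy. Summing over copies, the expected number of requests is at most $\delta\mathbb E_bR$. Requests are reads of the first $n-1$ stages, so by induction the concatenation is $\delta^n$-opaque.

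It remains to hide the states. Pad the chain to length $T$ with idle steps. Attach to each state a tag in $\{1,\dots,M\}$, redrawn uniformly at every step, and rename the tagged states at each time by an independent uniform permutation. Include both types in the model, so that the first type determines only the initial state. Values are unchanged.

Reveal the permutations as an algorithm with $N$ calls runs. Up to total variation $O(N^2/M)$, every transition returns a new uniformly random name, and every name that the algorithm invents belongs to an independent uniformly random state. Trees grown from invented names do not depend on the first type, so the algorithm could simulate them itself. What remains is a reader with $R\le N$. An accurate estimate identifies the first type with probability at least $2/3$. Hence $\delta^nN\ge\frac13-O(N^2/M)$, and we let $M\to\infty$. ∎

**Proposition 5.3.** Assume the hypotheses of Theorem 3.3. Fix $\eta=1/J$ for an integer $J\ge5$, and fix $n\ge\sup_T\Lambda_T$. For all large $T$, each of the following is achieved by a $3T^{-1+4\eta}$-opaque stage of length at most $T/n$.

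(a) Under $\rho$, the gain is at least $c\,a_n$.

(b) Under $\varrho^M$ with $\liminf r_T\sqrt T>0$, the gain lies in $[c/\sqrt n,1]$ whenever $\Delta\le c/\sqrt n$.

Here $c\in(0,1)$ does not depend on $n$ or $T$.

The proof is in Appendix B.3. In type $1$, shocks arrive at a steady rate. In type $0$, they are absent or concentrated in randomly flagged periods, where the distortion charges less for them in total. In (a), further shocks that the distortion barely notices make many moments of the two types agree.

*Proof of the lower bounds in Theorem 3.3.* In case (a), fix $\iota\in(0,1)$ and take $n=\lfloor(1-\iota)(d-1)\rfloor$ stages, with $\Delta=1$. Since $a_{d-1}^{d-1}>\varepsilon$, for small $\varepsilon$ the initial values differ by at least
$$(ca_n)^n\ge a_{d-1}^{\,d-1}\big(c^{1-\iota}a_{d-1}^{-\iota}\big)^{d-1}>3\varepsilon .$$
By (4.2), the gap also exceeds $2\varepsilon$ for $\varrho^M$ when $r_T\sqrt T\to0$ and $T$ is large. Lemma 5.2 gives $e_-\ge(1-4\eta)n$. Let $\varepsilon\to0$, and then $\iota,\eta\to0$.

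In case (b), take $\Delta=c/\sqrt n$. The gap is at least $(c/\sqrt n)^{n+1}$, which exceeds $2\varepsilon$ for some $n=(2-o(1))\ell(\varepsilon)$. We conclude in the same way. ∎

The lower bound in Theorem 3.2 needs stages with gain close to one. They are constructed in Appendix B.4.

## 6 Conclusion

The simulation cost of dynamic robust distortion risk is governed by three quantities. The budget $\Lambda_T$ decides whether it is polynomial in the horizon. The profile $H$ determines the exponent. The scaled radius $r_T\sqrt T$ decides whether moment-constrained robustness raises that exponent to its largest value.

These are worst-case results, and the exact exponent is taken first in $T$ and then in $\varepsilon$. The algorithm's constants are too large for practical use. The lower bounds assume nondecreasing weights, and the control guarantee assumes exogenous states. We do not prove convergence of the deep actor-critic of Coache and Jaimungal (2024). Our results show that any guarantee for it that is polynomial in both $T$ and $1/\varepsilon$ must use structure of the environment.

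## A Additional Lemmas

**Lemma A.1.** Suppose that $W_t=P_tW_{t+1}+b_t+h_t$, with all terms bounded and $b_t^2\le\kappa^2v_tW$. Then
$$W_0(s_0)=\mathbb E\Big[M\Big(W_T(S_T)+\sum_th_t(S_t)\Big)\Big]$$
for a random variable $M$ with $\mathbb EM=1$ and $\mathbb EM^2\le e^{T\kappa^2}$.

*Proof.* Put $z_t=b_t(W_{t+1}(S_{t+1})-P_tW_{t+1})/v_tW$, with $0/0=0$. Given the past, $z_t$ has mean zero, variance at most $\kappa^2$, and covariance $b_t$ with $W_{t+1}(S_{t+1})$. Take $M=\prod_t(1+z_t)$ and iterate the recursion. ∎

**Lemma A.2.** If two laws on $[-\tau,\tau]$, with $\tau\le1$, share their moments up to order $2k+1$, then their convolutions with $N(0,1)$ are within $\tau^{2k}$ in total variation.

*Proof.* Relative to $N(0,1)$, such a convolution has density $\sum_jm_j\mathrm{He}_j/j!$, where $m_j$ are the moments and $\mathrm{He}_j$ the Hermite polynomials. By orthogonality, the distance is at most $\frac12(\sum_{j\ge2k+2}4\tau^{2j}/j!)^{1/2}\le\tau^{2k}$. ∎

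A *switching stage* consists of $m$ rounds and one final step, and starts from $S=0$. In each round, one step draws a fresh $\theta$, and the next adds to $S$ an increment $X\sim\mu_\theta$. In type $1$, $\theta=1$. In type $0$, $\theta$ has another fixed law. The final step outputs $Y\sim\mathrm{Ber}(\Phi(S))$, where $\Phi$ is the standard normal distribution function.

**Lemma A.3.** Fix $\eta>0$, and let $1\le m,q\le T$ and $w\ge0$ be integers. Assume the following.

(i) Either $w=0$, or $\sqrt w|X|\le T^{-\eta/3}$ always and the laws of $\sqrt wX+N(0,1)$ under the various $\mu_\theta$ are within $T^{-6}$ in total variation.

(ii) Either $q\le w$, or the type-$0$ average of $\mu_\theta$ is $\mu_1$ and every $\mu_\theta$ satisfies $\mu_\theta(X\ne0)\le p\le\min\{\frac12,\frac{w+1}{24q}\}$.

Then, for large $T$, the switching stage is $2/q$-opaque.

*Proof.* By (5.1), it suffices to prove $\mathrm{TV}\le\mathbb E_bR/q$ for deterministic readers with $1\le R\le q$. Write $Y=1_{S+\xi>0}$, with an independent standard normal $\xi$ at each leaf, and show the reader $S+\xi$.

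Call a node at which $\theta$ has just been drawn a *switch*. Under $\mathbb P_t$, $t\in[0,1]$, each switch independently follows type $1$ with probability $t$ and type $0$ otherwise. Then
$$\frac{d}{dt}\mathbb P_t=\sum_v(\mathbb P_t^{v,1}-\mathbb P_t^{v,0}),\tag{A.1}$$
where $\mathbb P_t^{v,b}$ fixes the type of switch $v$ to be $b$.

*One switch.* Fix $v$. Condition on everything except its $\theta$, the increments $X_i$ of its children, and the Gaussian noises below it. The two laws agree until the reader first reads below $v$. After that, a read below child $i$ reveals at most $X_i$ plus fresh noise. By exchangeability, we may number the children $1,\dots,q$ in order of first visit.

Give the reader all the variables $O_i=\sqrt wX_i+N(0,1)$, which are sufficient statistics for the first $w$ reads below each child. At read $w+1$ below a child, *open* it by revealing $X_i$. Let $h_v$ be the number of opened children. We couple the two laws in order.

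By (i), the laws of $O=(O_i)$ are within $qT^{-6}$. If $q\le w$, nothing is opened and the coupling is complete. Otherwise, $(X_i,O_i)$ has the same law under both types. Hence the laws of $(O,X_i)$ are within $qT^{-6}$ for each fixed $i$. Summing over $i$, we can couple through the first opening with failure probability at most $2q^2T^{-6}$.

Except with probability $o(T^{-4})$, all $|O_i|\le T^{\eta/3}$. The likelihood ratio of any value of $X_i$ against zero is then at most $e$. So, given $O_i$ and any $\theta$, the probability of $X_i\neq0$ is at most $ep/(1-p)\le6p$. Each later opening thus breaks the coupling with probability at most $6p$.

The two transcripts agree until the coupling breaks. We may therefore count openings under either law, and hence under their mixture $\mathbb P_t$. This gives
$$\mathrm{TV}(\mathbb P_t^{v,0},\mathbb P_t^{v,1})\le3T^{-4}\,\mathbb P_t(\text{some read is below }v)+6p\,\mathbb E_t(h_v-1)_+ ,$$
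where the last term is absent if $q\le w$.

*Summation.* At most $mq\le T^2$ switches have a read below them. The nodes with more than $w$ reads below them form a subtree with at most $R/(w+1)$ terminal nodes. Hence $\sum_v(h_v-1)_+\le R/(w+1)$.

Put $z=\sup_t\mathrm{TV}(\mathbb P_t,\mathbb P_b)$, so that $\mathbb E_tR\le\mathbb E_bR+qz$. Integrating (A.1) gives
$$z\le3T^{-2}+\frac{\mathbb E_bR+qz}{4q}.$$
Thus $z\le\mathbb E_bR/q$ for large $T$. ∎

## B Proofs

### B.1 Proof of Lemma 2.2

The maximizers below are those of Bernard et al. (2024) and Coache and Jaimungal (2024). The centered quantile functions of $Z$ and $Z'$ are at distance at most $\operatorname{sd}(Z-Z')$. This settles $r=0$, so let $r>0$.

Let $\Pi$ be the projection onto nondecreasing functions, which preserves means and boundedness. Put $q=q_Z$ and $q'=q_{Z'}$. The map $t\mapsto\|\Pi(q+t\gamma)-q\|$ is continuous, vanishes at $0$, and is at least $t$. Choose $t$ where it equals $r$, and set $p^*=\Pi(q+t\gamma)$ and $z=(p^*-q)/t$. Then $\int z=1$. Since $\Pi(q+t)=q+t$ and $\Pi$ is nonexpansive, $\|z-1\|\le\sigma$.

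For nondecreasing $p$ with $\|p-q'\|\le r$, the projection inequality gives
$$\langle\gamma,p-p^*\rangle\le\langle z,p-p^*\rangle\le r\|z\|+\langle z,q'-q\rangle-r\|z\| .$$
Hence $\varrho^W(Z')-\varrho^W(Z)\le\mathbb E(Z'-Z)+\sigma\operatorname{sd}(Z'-Z)$, and symmetry gives regularity. If $\gamma$ is nondecreasing, then $p^*=q+r\gamma/\|\gamma\|$, so $\varrho^W=\rho$.

For $\varrho^M$, the bounds $\rho\le\varrho^M\le\rho+r\sigma$ follow from feasibility of $Z$ and Cauchy–Schwarz. Assume $\sigma>0$. Let $q$ now be the centered quantile function, with norm $y>0$ and angle $\vartheta$ to $\psi$. Both functions are nondecreasing, so $\vartheta\le\pi/2$.

Feasible centered quantile functions lie in a spherical cap around $q$. The arc from $q$ toward $\psi$ consists of nondecreasing functions. Therefore
$$D(Z)=\sigma y\cos\big((\vartheta-\delta(y))_+\big),\qquad\delta(y)=2\arcsin\min\{r/(2y),1/\sqrt2\}.$$
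This gives (2.1). Since $|y\delta'(y)|\le2$, the right side is $2\sigma$-Lipschitz in $y$, and it extends continuously to $y=0$. If $\|q\|\le\|q'\|$, then $\|q\|\,\angle(q,q')\le\frac\pi2\|q-q'\|$. Changing first the angle and then the norm gives the Lipschitz constant $(\frac\pi2+2)\sigma\le4\sigma$. ∎

### B.2 Proof of Lemma 4.2

Fix $a$. The samples drawn below do not depend on $a$, so all actions share them. Let $Z=c_t(s,a,S')+f_{t+1}(S')$, so that $\operatorname{Var}Z\le2\Theta/T$. Average one noisy evaluation of $Z$ at each of $\lceil B^2T\rceil$ successors to obtain $\hat\mu$. Then $X=Z-\hat\mu$ satisfies $|X|\le4B$ and $\mathbb EX^2\le6\Theta/T$. We condition on $\hat\mu$ and average over it at the end. Let $F$ be the distribution function of $X$.

*Sampling by scale.* Fix $\omega\le1/4$. Consider the $J$ scales $y=2^j\sqrt{\omega/T}\le4B$, $j\ge0$, and put $L=\log(2JTB^2/\omega)$. At scale $y$, draw $N_y=\lceil JTy^2/\omega^2\rceil$ successors. At each one, average $\lceil B^2L/(\omega y)^2\rceil$ sampler outputs to obtain a noisy version $\tilde X$ of $X$. This takes at most $4J^2TB^2L/\omega^4$ sampler calls in total.

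Given the successor, $\tilde X-X$ has second moment at most $\omega^2y^2$. By Hoeffding's inequality, it exceeds $y/2$ in absolute value with probability at most $p_0=\omega/(JTB^2)$.

On $I_y=\{y\le|z|<2y\}$, let $\hat F$ be the empirical distribution function at scale $y$. Elsewhere let $\hat F(z)=1_{z\ge0}$. Write $\mathsf d(F,F')=\int|z|\,|F-F'|\,dz$ and $p_y=\mathbb P(|X|\ge y/2)$. There are three contributions to $\mathbb E\,\mathsf d(\hat F,F)$.

- The central interval contributes at most $\omega/T$.
- The bias on $I_y$ contributes at most $2y(\omega yp_y+2yp_0)$. Indeed, the interval between $X$ and $\tilde X$ misses $I_y$ when $|X|<y/2$ and $|\tilde X-X|\le y/2$.
- The sampling error on $I_y$ contributes at most
$$3y^2\sqrt{(p_y+p_0)/N_y}\le\tfrac32y^2\big(\omega(p_y+p_0)+1/(\omega N_y)\big).$$

Since $\sum_yy^2p_y\le\frac{16}3\mathbb EX^2$, summing gives $\mathbb E\,\mathsf d(\hat F,F)\le C\omega\Theta/T$.

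*From laws to risk.* Choose a distribution function $F^*$ nearest to $\hat F$ in $\mathsf d$. This is a finite weighted isotonic regression, because $\hat F$ is a step function. We have $\mathsf d(F^*,F)\le2\mathsf d(\hat F,F)$. The inequality $(z-z')^2\le2\big|z|z|-z'|z'|\big|$, applied to quantile functions, gives $W_2(F^*,F)^2\le4\mathsf d(F^*,F)$. By regularity,
$$\mathbb E|D(F^*)-D(Z)|^2\le C\omega\Theta/T^2 .$$
Add an estimate of the mean running cost from $\lceil T/\omega\rceil$ calls, whose mean squared error is at most $\omega/T^2$. With $\omega=\eta^2/C$, the result is within $\eta\sqrt\Theta/(2T)$ of $G_t^af(s)$ with probability at least $3/4$.

Take the median of $C\log(2T|\mathcal A|B/\eta)$ repetitions, and clip it to an interval $[-CB,CB]$ containing $G_t^af(s)$. By a union bound over actions, the failure event contributes at most $\eta^2/(2T^2)$ to the mean squared error. ∎

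### B.3 Proof of Proposition 5.3

We use switching stages with $m=\lfloor T/(2n)\rfloor-1$ and $q=\lfloor T^{1-4\eta}\rfloor$. Put $\lambda=m\sigma^2\le1$. All limits are taken as $T\to\infty$, with $n$ and $\eta$ fixed.

**Part (a).** *Step 1: symmetric shocks.* Let $\zeta(u)=\gamma(1-u)-\gamma(u)$ on $(0,\frac12)$, and $\zeta=0$ afterwards. It is nonnegative and nonincreasing. Put $Z(t)=\int_0^t\zeta$. For a finite measure $\nu$ on $(0,\infty)$, define
$$\mathsf D(\nu)=\int_0^\infty Z\big(\nu(y,\infty)\big)\,dy .$$
This functional is monotone and subadditive. If $\nu$ has mass at most $\frac12$, then $\mathsf D(\nu)=D(X)$ for the symmetric $X$ whose law on $(0,\infty)$ is $\nu$.

Write $a=a_n$, $h(z)=\min\{z^2,a|z|\}$, $x=\min\{\zeta/a,1\}$ and $I=\int\zeta x=\int h(\zeta)/a$. We claim that
$$\tfrac18\int h(\psi)\le\int h(\zeta)\le4\int h(\psi).$$
The upper bound follows from $h(z+z')\le4\max\{h(z),h(z')\}$. For the lower bound, $h$ is within a factor two of a convex Huber function. Jensen's inequality gives $\mathbb Eh(\psi(U))\le2\mathbb Eh(\gamma(U)-\gamma(U'))$ for independent uniforms. Moreover, $|\gamma(U)-\gamma(U')|$ is at most the larger of $\zeta(U\wedge(1-U))$ and $\zeta(U'\wedge(1-U'))$. This proves the claim.

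Since $m\int h(\psi)\to a^2/2$, for large $T$ we get
$$a/20\le mI\le3a,\qquad\int x^2\le I/a\le3/m .\tag{B.1}$$

*Step 2: the signal.* Divide $(0,\frac12)$ into the *regular windows* $(T^{-(j+1)\eta},T^{-j\eta}]\cap(0,\frac12)$, for $0\le j\le J-4$, and the *last window* $(0,T^{-1+3\eta}]$. Some window $W$ has $\int_W\zeta x\ge\eta I$. Let $\nu$ be half the image under $x$ of Lebesgue measure on $W\cap\{x>0\}$. By rearrangement and subadditivity, $\mathsf D(\nu)\ge\eta I/2$. For $K\ge1$,
$$\frac{\mathsf D(K\nu)}K\le\int\zeta(Ku)x(u)\,du\le\frac IK+\Big(\frac{aI}K\Big)^{1/2}\Big(\frac Ia\Big)^{1/2}\le\frac{2I}{\sqrt K}.\tag{B.2}$$
Here we split according to whether $\zeta(Ku)>a$, and used Cauchy–Schwarz on the second part. The constant $K$ will depend only on $\eta$.

*Step 3: matching moments.* For the last window, put $\chi=0$ and $w=0$. For a regular window, put $\bar p=T^{-j\eta}$ and $w=\lfloor m\bar pT^{-3\eta}\rfloor$, and construct $\chi$ as follows.

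Hardy's inequality gives $\int_0^\infty(Z(t)/t)^2dt\le4\int\zeta^2\le8\sigma^2$. So some $p_c\in[\bar pT^{-2\eta},\bar pT^{-\eta}]$ satisfies
$$Z(p_c)^2/p_c\le8\sigma^2/(\eta\log T).$$
Let $y_c=(mp_c)^{-1/2}$, which tends to zero. Since $x$ is nonincreasing, (B.1) gives $x^2\le3y_c^2$ on $W$. Hence $\int y^{2i}d\nu\le3^ip_cy_c^{2i}$ for $i\ge1$.

Put $k=9J$. Solving a Vandermonde system gives a signed measure $\chi=p_c\sum_{l=1}^kc_l\delta_{ly_c}$, with $|c_l|\le C_k$, such that $\int y^{2i}d(\nu+\chi)=0$ for $1\le i\le k$. Its risk is negligible:
$$m\,\mathsf D(|\chi|)\le C_k'\,m\,y_cZ(p_c)\le C_k'\sqrt{8\lambda/(\eta\log T)}\to0 .\tag{B.3}$$

*Step 4: the stage.* In type $0$, let $\theta=K$ with probability $1/K$ and $\theta=0$ otherwise. In the window $j=0$ only, let $\theta=0$ always. Put
$$\nu_\theta=\theta(\nu+\chi)+K|\chi|,\qquad\text{so that}\quad\theta\nu\le\nu_\theta\le\theta\nu+2K|\chi| .$$
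For large $T$, every $\nu_\theta$ in use has mass at most $\frac12$. Let $\mu_\theta$ be the associated symmetric law, with its values multiplied by $c_0\in(0,1]$. By (B.1), we can choose $c_0$, depending only on $K$ and $k$, so that $|X|\le1$ and $\mathbb EX^2\le1/m$ under every $\mu_\theta$.

We check Lemma A.3. In a regular window, $\sqrt w|X|\le kT^{-\eta/2}\le T^{-\eta/3}$, and the $\mu_\theta$ share their moments up to order $2k+1$. Lemma A.2 then gives (i). If $j=0$, then $q\le w$. In every other window, $\mu_\theta$ is affine in $\theta$ and $\mathbb E\theta=1$. There, the largest jump probability $p$ tends to zero and satisfies $p/(w+1)=O(T^{-1+3\eta})=o(1/q)$. So (ii) holds, and the stage is $2/q$-opaque.

*Step 5: the gain.* By homogeneity, take the terminal cost $Y$. Let $S_i$ be the sum after $i$ rounds. By symmetry, $\mathbb E\Phi(S_m)=\frac12$ in both types.

In type $1$, write the increments as $q_X(U_i)$, and let $\mathbb Q$ give the $U_i$ independent densities $\gamma$. The value is at least $\mathbb E^{\mathbb Q}\Phi(S_m)$. With $\phi_i(s)=\mathbb E\Phi(s+S_m-S_i)$, telescoping gives
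$$\mathbb E^{\mathbb Q}\Phi(S_m)-\tfrac12=\sum_{i=1}^m\mathbb E^{\mathbb Q}\Big[D\big(\phi_i(s+X)\big)\big|_{s=S_{i-1}}\Big].$$
By Chebyshev's inequality, $\phi_i'\ge\frac34\Phi'(7)$ on $[-5,5]$. By Cauchy–Schwarz, $\mathbb Q(|S_{i-1}|>4)\le(e^\lambda/16)^{1/2}<\frac12$. Using (2.2) and $D\ge0$, the value of type $1$ is therefore at least
$$\tfrac12+c_1mD(\mu_1)\ge\tfrac12+c_1c_0\,\eta\,mI/2,$$
where $c_1>0$ is absolute.

In type $0$, the final step adds at most $\sigma$ to $\Phi(S_m)$. So, up to $o(1)$, we may use $\Phi(S_m)$ as the terminal cost. All value functions are then nondecreasing and $1$-Lipschitz in $S$. By (2.2), an increment step exceeds its conditional mean by at most $D(\mu_\theta)$.

When $\theta$ is random, the value after drawing it is within $\mathbb E|X|+D(\mu_\theta)\le(\sqrt p+\sigma)/\sqrt m$ of a quantity that does not depend on $\theta$. So the steps that draw $\theta$ add at most $\sqrt\lambda(\sqrt p+\sigma)=o(1)$ in total. By (B.2) and (B.3), the value of type $0$ is at most
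$$\tfrac12+m\,\mathbb ED(\mu_\theta)+o(1)\le\tfrac12+2c_0\,mI/\sqrt K+o(1).$$
Choose $K=\lceil(8/(c_1\eta))^2\rceil$. By (B.1), the gain is at least $c_0c_1\eta a_n/80-o(1)$, which proves (a).

**Part (b).** In type $0$, let $\theta=4$ with probability $\frac14$ and $\theta=0$ otherwise. Under $\mu_\theta$, let $X=-\infty$ with probability $\theta/m$ and $X=0$ otherwise. A jump thus forces $Y=0$. Lemma A.3 applies with $w=0$, since its proof then places no restriction on the values of $X$.

Suppose $\Delta\le r\sqrt m/3$, and let $u$ be the value when no jump has occurred. Before the final step, $u=\Delta(\frac12+O(\sigma))$. As long as the continuation value is at most $\Delta$, (2.1) applies, and an increment step multiplies $u$ by
$$b(\theta)=1-\theta/m+\sigma\sqrt{(\theta/m)(1-\theta/m)} .$$
Since $b(\theta)=1+O(1/m)$, a full round multiplies $u$ by $\mathbb Eb(\theta)+O(\sigma/m)$. As $\lambda\le1$, we have $\mathbb Eb(\theta)\le1$, so $u\le\Delta$ throughout by backward induction. The gain is therefore
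$$\frac{e^{\sqrt\lambda}-e^{\sqrt\lambda/2}}{2e}+o(1)\in[\sqrt\lambda/12,\ 1].$$
Finally, (3.2) gives $\lambda\ge c'/n$, and the assumption on the radii gives $r\sqrt m\ge c'/\sqrt n$, for some $c'>0$ independent of $n$. ∎

### B.4 Proof of the Lower Bound in Theorem 3.2

Write $\Lambda=\Lambda_T$. Constants here depend only on $\bar\gamma\ge1$. Put $k=\lceil1280\bar\gamma\rceil$. Let $m$ be the least multiple of $k$ such that $\lambda=m\sigma^2\ge80\bar\gamma\log(8\Lambda)$. Since $\sigma^2\le\bar\gamma$, we have $\lambda\le C\log\Lambda$ and $m\ge80\log(8\Lambda)$.

*The stage.* It has one preliminary step, $m$ main steps and one final step. Increments are copies of $X=\psi(U)$. Type $1$ adds one increment to $S$ at each main step. Type $0$ works in blocks of $k$ steps. On entering a block, it stores a uniformly random position. It adds the sum of $k$ fresh increments at that position and idles elsewhere. The output is $Y\sim\mathrm{Ber}(\phi(S))$, where $\phi(s)=\min\{1,(3s/\lambda-1)_+\}$.

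*The gain.* The final sum has mean $0$ and variance $\lambda$. When the uniforms have density $\gamma$, under a law $\mathbb Q$, it has mean $\lambda$ and variance at most $\bar\gamma\lambda$. Bernstein's inequality gives
$$\mathbb P(Y=1)\le e^{-\lambda/(20\bar\gamma)},\qquad\mathbb Q(Y=0)\le e^{-\lambda/(20\bar\gamma)} .$$
Since $\varrho\ge\rho$ and $\rho$ is monotone, type $1$ has value at least $\Delta\,\mathbb Q(Y=1)$.

In type $0$, the value at the start of a block does not depend on the stored position. We may therefore delete the idle steps, leaving $m/k+1\le2m/k$ steps. Lemma A.1 with $\kappa=4\sigma$ bounds the value by
$$\Delta\big(e^{32\lambda/k}\,\mathbb P(Y=1)\big)^{1/2}\le\Delta e^{-\lambda/(80\bar\gamma)} .$$
So the gain is at least $1-1/(4\Lambda)$, for every $\Delta>0$.

*Opacity.* Generate both types together as reads arrive, extending each path from its deepest existing ancestor. Finish that ancestor's block independently in the two types. In each later block, use the same $k$ increments, and let the stored position be the index of the largest $|X_i|$, with ties broken uniformly. By exchangeability, this index is uniform and independent of the sum. Both types therefore have their correct laws. Use a common uniform variable for the two output bits.

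Call an increment *large* if $|X|>\tau:=\lambda m^{-1/6}$. This has probability $p\le\sigma^2/\tau^2\le m^{-2/3}$. Call a read *bad* if its unfinished block receives a large increment, or if a later block contains two. A read is bad with conditional probability at most $2kp+mkp^2\le3km^{-1/3}$.

Any other read increases the largest discrepancy between the two sums, over all generated nodes, by at most $3k\tau$. Since $\phi$ is $3/\lambda$-Lipschitz,
$$\mathrm{TV}_q\le3kqm^{-1/3}+9kq^2m^{-1/6}.$$
Take $q=\lceil m^{1/18}\rceil$ in (5.1). For $\Lambda_0$ large enough, the stage is $m^{-1/20}$-opaque.

*Concatenation.* Use $n=\lfloor T/(m+2)\rfloor$ stages and $\Delta=1$. Since $T/m=\Lambda/\lambda$, we have $c\Lambda/\log\Lambda\le n\le\Lambda$. The initial values differ by at least $3/4$, so Lemma 5.2 gives $N_T(1/4)\ge m^{n/20}/3$. Finally, $\log m\cdot\log\Lambda\ge\log(m\Lambda)\ge\log T$, which gives the stated bound. ∎
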